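# Positive Reinforcement For Long-Term Fairness Without Demographics

Claude

*Autonomous unpublished manuscript*

## Abstract

Under positive reinforcement, groups that are admitted at a higher rate apply in larger numbers. Policies that use this effect to reach long-term fairness have relied on the group label of every applicant. We show that the reinforcement can replace the labels. The institution sees only applicants' features and an unlabeled census, and the hidden groups have fixed feature distributions. In the large-pool limit, suppose that these distributions are linearly independent, and that the unknown reinforcement step sizes have a divergent sum and are comparable across groups. Then one policy brings the pool and the admitted class to the groups' population shares. Its limiting mean score is the best possible among feature-based policies that reach these shares, including policies that know every group's distribution. We then consider $N$ applicants per round, a constant step size $\eta$, and mixtures of a finite class of rules. After a short warm-up, a label-free policy matches the utility of the best fair rule in the class, with parity gap $\tilde O((\eta^2Nt^3)^{-1/4})$ in round $t$. Up to logarithmic factors, this holds for horizons of order $N/\eta^2$ and the rate is minimax optimal.

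## 1. Introduction

We ask whether an institution can achieve long-term fairness for groups that it never observes. Demographic labels are often unavailable in hiring, admissions and lending, and in a static setting this is a basic obstacle. Disparity is generally not identifiable even with the help of proxies (Kallus et al., 2022). Methods that avoid labels at decision time use them in training (Lipton et al., 2018; Deng et al., 2023) or require each group's feature distribution (Zhou & Mareček, 2023). Robust methods guard against all sufficiently large subpopulations, and can collapse to a trivial classifier (Martinez et al., 2021).

Our dynamic setting is that of Puranik et al. (2022), where a group's share of the pool moves toward its share of the admitted class. They analyze the convergence of a *Fair-Greedy* policy to a target share for two groups with identical score distributions, and Puranik et al. (2024) extend the analysis to ranked institutions. Both policies set a separate threshold for each labeled group. With distinct score distributions, the evidence in these papers is experimental and the limit can miss the target. Reinforcement learning can handle unknown dynamics (Yin et al., 2023), but it observes the disparity that it controls. The closest label-free work is that of Hashimoto et al. (2018), who control an upper bound on worst-group risk under user retention dynamics and note that the bound can be loose. We use the population's response as a measurement, which lets us attain the exact fair optimum.

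For example, suppose that a pool is evenly split between two hidden groups, and a rule admits 40% of one and 20% of the other. The rule admits 30% of the pool. With step size $0.3$, the favored group forms 55% of the next pool, of which the same rule would admit 31%. The institution can compute this excess without any labels. We show that in a large pool the excess is positive for every unfair rule and zero for every fair one, whatever the number of groups. This is Fisher's fundamental theorem of natural selection (Fisher, 1930), with acceptance rates in the role of fitness.

**Contributions** We propose the label-free *Audit-Steer* policy. In a large pool with $K$ hidden groups, it finds an optimal fair rule within $K$ rounds. Under the independence and step-size conditions above, it then reaches the population shares at the optimal limiting score, without assuming identical score distributions. We show that linear independence is necessary, and that without reinforcement a label-free policy that guarantees parity does no better than a lottery. For finite pools and a constant step size, we determine the minimax rate of label-free learning up to logarithms, and prove that steering still works. To our knowledge, these are the first guarantees of optimal selection under demographic parity that use no labels, no proxy model and no group-level statistics.

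## 2. Problem formulation and Audit-Steer Policy

**Feature and score distributions** There are $K\ge2$ groups. An applicant from group $g$ has features $x\in\mathcal X\subseteq\mathbb R^p$ drawn from a fixed distribution $P_g$, and a score $w(x)$ that is integrable under each $P_g$. For a vector $s$ of group shares, let $M_s=\sum_g s_gP_g$. The target $\bar s$ is the vector of shares in society, all positive. The *census* is the unlabeled distribution $Q=M_{\bar s}$. We write $Pf=\int f\,dP$.

**Fairness and utility** The institution admits a fraction $\bar a\in(0,1)$ of its applicants. A *rule* is a measurable map $\phi:\mathcal X\to[0,1]$ giving the probability of admission. The constant rule $\bar a$ is the *lottery*. The *parity gap* and *utility* of a rule are
$$\omega(\phi)=\max_gP_g\phi-\min_gP_g\phi,\qquad U(\phi)=Q(w\phi)/\bar a .$$
When $Q\phi=\bar a$, the utility is the mean admitted score from a representative pool. The fair rules and the fair optimum are
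$$\mathcal F=\{\phi:P_g\phi=\bar a\text{ for all }g\},\qquad U^*=\max_{\phi\in\mathcal F}U(\phi).$$
Each $P_g$ has a bounded density with respect to $Q$, and the set of rules is weak-* compact in $L^\infty(Q)$. Hence this maximum and those below are attained.

**Applicant pool evolution** In the large-pool model, round $t=1,2,\dots$ has shares $s_t$, where $s_1$ has positive entries. The institution sees $M_t:=M_{s_t}$ and chooses a rule with $M_t\phi_t=\bar a$. The admitted shares and the mean admitted score are
$$a_{t,g}=s_{t,g}P_g\phi_t/\bar a,\qquad R_t=M_t(w\phi_t)/\bar a .$$
The pool evolves by
$$s_{t+1,g}=\frac{s_{t,g}+\eta_{t,g}(a_{t,g}-s_{t,g})}{Z_t},\tag{1}$$
where $Z_t$ normalizes the shares. The step sizes $\eta_{t,g}\in(0,1)$ may depend on the group and the whole history, so the response may be nonlinear or adversarial. All shares remain positive. With $\eta_t=\min_g\eta_{t,g}$, our convergence results assume
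$$\sum_t\eta_t=\infty,\qquad \Lambda:=\sup_{t,g}\eta_{t,g}/\eta_t<\infty.\tag{2}$$
Two groups with a common step size give the large-pool dynamics of Puranik et al. (2022).

A policy is *label-free* if $\phi_t$ is a function of $w,\bar a,Q,M_1,\dots,M_t$ alone. In particular, it is not told $K$, the $P_g$, the target, the current shares or the step sizes.

**Audit-Steer policy** The *audit phase* treats each past pool as a protected group. In round $t$ it plays
$$\phi_t\in\arg\max\{U(\phi):Q\phi=M_1\phi=\dots=M_t\phi=\bar a\}.\tag{3}$$
The phase ends the first time that $M_{t+1}\phi_t=\bar a$, and returns $\phi^*=\phi_t$.

The *steering phase* favors features that are more common in the census than in the pool. Let $h$ be the Hilbert-space feature map of the kernel $e^{-\|x-x'\|^2}$, so $\|h(x)\|=1$, and let $\mu(M)=Mh$. The map $\mu$ is injective on finite signed measures (Sriperumbudur et al., 2010). Put $e=\mu(Q)-\mu(M)$, $D=\|e\|\le2$ and $\gamma=(1-\bar a)/16$, and define
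$$S[\phi,M](x)=\Big(1-\frac D2\Big)\phi(x)+\frac D2\,\bar a+\bar a\gamma\,\langle e,h(x)-\mu(M)\rangle.\tag{4}$$
The last term is a centered version of the witness function of Gretton et al. (2012). Its absolute value is at most $2\bar a\gamma D\le\frac D2\min\{\bar a,1-\bar a\}$, so (4) is a rule. If $M\phi=\bar a$, then also $MS[\phi,M]=\bar a$. After the audit phase, the policy plays $\phi_t=S[\phi^*,M_t]$.

We first show that the audit is exact, then prove convergence, and finally give converses. The proofs are in Appendix A.

**Theorem 2.1.** *Under (1), every rule with $M_t\phi_t=\bar a$ satisfies*
$$M_{t+1}\phi_t-\bar a=\frac{\bar a}{Z_t}\sum_g\eta_{t,g}\frac{(a_{t,g}-s_{t,g})^2}{s_{t,g}}.\tag{5}$$
*The audit phase lasts at most $K$ rounds and returns a rule $\phi^*\in\mathcal F$ with $U(\phi^*)=U^*$.*

**Theorem 2.2.** *Suppose that $P_1,\dots,P_K$ are linearly independent and (2) holds. Under the Audit-Steer policy,*
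$$\|s_t-\bar s\|+\|a_t-\bar s\|+|R_t-U^*|\le C\exp\Big(-c\sum_{k<t}\eta_k\Big)\longrightarrow0,$$
*where $C,c>0$ may depend on the instance and the step sizes, but not on $t$. If $\inf_t\eta_t>0$, then $\sum_t|R_t-U^*|<\infty$.*

**Theorem 2.3.**

*(a) Under (2), any sequence of rules with $M_t\phi_t=\bar a$ and $a_t\to\bar s$ has $\limsup_tR_t\le U^*$, however the rules are chosen.*

*(b) If the $P_g$ are linearly dependent, there is a second target with the same census. From the same initial pool and with the same step sizes, no label-free policy makes $a_t$ converge to the target in both instances.*

*(c) Suppose that there is no reinforcement, so that $s_t=\bar s$ for all $t$, and fix $Q$. If a label-free policy has $\omega(\phi_t)\to0$ for every decomposition of $Q$ into two groups, then $R_t\to Qw$, the mean score of the lottery.*

For two groups, linear independence says only that $P_1\ne P_2$. The difference can be arbitrarily small and can lie in a feature unrelated to the score. If the score distributions are identical, a common score threshold is fair, so $U^*$ is the unconstrained optimum. Audit-Steer then reaches the same limit as Fair-Greedy. If group membership is an unknown function of the features, $U^*$ is also the fair optimum of an institution that sees every label.

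## 3. Guarantees for finite applicant pools

The audit phase uses exact knowledge of $M_t$. We now determine what can be learned from samples.

**Stochastic pool evolution** Each round has $N$ applicants. Given the past, they are independent, with groups drawn from $\theta_t$ and features from the corresponding $P_g$. Exactly $A=\bar aN$ are admitted. Now $s_t$, $a_t$ and $R_t$ denote the realized shares and mean admitted score, and
$$\theta_{t+1}=\Pi\big(\theta_t+\eta(a_t-s_t)\big),\qquad\eta\in(0,1],\tag{6}$$
where $\Pi$ is Euclidean projection onto the simplex. This is the stochastic model of Puranik et al. (2022), with $K$ groups and multinomial counts in place of Poisson counts. Let $b=\min_g\theta_{1,g}>0$.

The institution knows $Q$ and observes the applicants' features. To *play* a rule $\phi$, it marks each applicant independently with probability $\phi(x)$. It fills the $A$ seats with marked applicants first, breaking ties uniformly at random.

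Let $\Phi$ be the convex hull of a finite set $\mathcal H$ of rules containing the constants $0$ and $1$, and let $U^*_\Phi=\max_{\Phi\cap\mathcal F}U$. If $\mathcal X$ is finite, we can take all rules, and then $U^*_\Phi=U^*$.

**Sampled audit** Given $K$, a horizon $T$ and a failure probability $\rho\in(0,1)$, set
$$L=\lceil\log_2(2KNT|\mathcal H|/\rho)\rceil,\qquad\alpha_m=\sqrt{L/(mN)}.$$
The policy keeps a baseline rule $\psi$, initially the lottery. It runs epochs $m=1,2,4,\dots$, each starting with an empty record.

1. Choose a *candidate* $\phi\in\Phi$ that maximizes $U$ subject to $Q\phi=\bar a$ and $|\hat M\phi-\bar a|\le\alpha_m$ for every recorded distribution $\hat M$. This is a linear program, and the lottery is feasible.
2. For $\beta=2^{-L},2^{-L+1},\dots,1$ in turn, run a *test*: play $(1-\beta)\psi+\beta\phi$ for $2m$ rounds. Let $\hat M$ and $\hat M'$ be the empirical feature distributions of the first and last $m$ rounds. If
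$$\hat M'\phi-\hat M\phi>12\sqrt{KL}\,\alpha_m,$$
the test fails. In that case record $\hat M$ and $\hat M'$ and return to step 1.
3. If all the tests pass, set $\psi=\phi$ and begin the next epoch.

The policy needs neither $\eta$ nor $b$. Raising $\beta$ gradually ensures that an unfair candidate is caught before it has much effect. The next three theorems are proved in Appendix B.

**Theorem 3.1.** *There is a constant $C$, depending only on $K,\bar a,b$, with the following property. If $N\ge C\eta^2TL^8$, then with probability at least $1-\rho$ the sampled audit satisfies, for all $t\le T$,*
$$\omega(\phi_t)\le\frac{CL^2}{(\eta^2Nt^3)^{1/4}},\qquad Q\phi_t=\bar a,\qquad\min_g\theta_{t,g}\ge\frac b2,$$
*and $U(\phi_t)\ge U^*_\Phi$ whenever $16KL^2<t\le T$.*

This theorem assumes no independence or separation between the $P_g$. Its dependence on $\eta$, $N$ and $t$ cannot be improved uniformly over instances, apart from logarithms.

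**Theorem 3.2.** *Let $K=2$, $\bar a=\frac12$, $\mathcal X=\{0,1\}$, $w(x)=x$ and $\theta_1=\bar s=(\frac12,\frac12)$. For $\eta^2T\le N$, there are two instances with the same census and the following property. Take any randomized policy that observes only features, may know $\eta$, and after $T$ rounds outputs a rule with $Q\hat\phi=\bar a$. If $U(\hat\phi)\ge U^*-\frac14$ with probability at least $\frac34$ on the first instance, then on the second,*
$$\omega(\hat\phi)\ge\tfrac1{20}\min\{1,(\eta^2NT^3)^{-1/4}\}$$
*with probability at least $\frac12$.*

Labeled data would estimate acceptance rates to accuracy of order $(NT)^{-1/2}$. The label-free rate is larger by the factor $(N/(\eta^2T))^{1/4}$, which shrinks as the pool's response accumulates.

**Sampled steering** When the $P_g$ are linearly independent, so are their embeddings $\mu_g=\mu(P_g)$. Hence there is $\sigma>0$ such that, for all share vectors $s$,
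$$\sigma\|s-\bar s\|_2\le D(s):=\|\mu(Q)-\mu(M_s)\|\le\|s-\bar s\|_1.\tag{7}$$

**Theorem 3.3.** *Suppose that the $P_g$ are linearly independent and $0\le w\le1$. Let $Q\hat\phi=\bar a$ and $\omega(\hat\phi)\le\varepsilon$. Start from a state with all entries at least $b/2$, and for $n=1,\dots,T'$ play $S[\hat\phi,\hat M_n]$, where $\hat M_n$ is that round's empirical feature distribution. Put $\zeta=\varepsilon+\sqrt{\log(2T'/\rho)/N}$. There are $c,C>0$, depending only on $K,\bar a,b,\bar s,\sigma$, such that if $\zeta\le c$, then with probability at least $1-\rho$,*
$$\|s_n-\bar s\|+\|a_n-\bar s\|+|R_n-U(\hat\phi)|\le C(e^{-c\eta n}+\zeta)\qquad\text{for all }n\le T'.$$

To combine the two stages, fix such an instance and take $N$ large. Audit for $T=\lceil(N/\eta^2)^{1/3}\rceil$ rounds, then steer with $\hat\phi=\phi_T$. With probability at least $1-2\rho$, after a geometric transient, the realized shares are within $\tilde O(N^{-1/2})$ of the target and the realized mean score is at least $U^*_\Phi-\tilde O(N^{-1/2})$.

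## 4. Conclusion

Positive reinforcement reveals whether a rule is fair, and this information is enough to reach representative admissions at the optimal score without demographic data. The guarantees concern the groups along which reinforcement acts. They require each group's feature distribution to be stable over time and to agree with its distribution in the census. The learned rules may also rely on features correlated with group membership. Separating reinforcement from outside drift or strategic changes in features remains open.

## A. Proofs for large pools

**Proof of Theorem 2.1.** Let $\delta_g=P_g\phi_t/\bar a-1$. Then $a_{t,g}=s_{t,g}(1+\delta_g)$ and $\sum_gs_{t,g}\delta_g=0$. By (1),
$$M_{t+1}\phi_t-\bar a=\frac{\bar a}{Z_t}\sum_gs_{t,g}(1+\eta_{t,g}\delta_g)\delta_g=\frac{\bar a}{Z_t}\sum_g\eta_{t,g}s_{t,g}\delta_g^2,$$
which is (5). All shares and step sizes are positive, so the phase ends exactly when $\phi_t\in\mathcal F$. Every fair rule is feasible in (3), so the returned rule has utility $U^*$.

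Suppose that $M_{t+1}$ is a linear combination of $Q,M_1,\dots,M_t$. The coefficients sum to one, so $M_{t+1}\phi_t=\bar a$ and the phase ends. Thus each round that does not end the phase increases the dimension of this span. The dimension starts at one or more and never exceeds $K$, so there are at most $K-1$ such rounds. □

**Proof of Theorem 2.2.** We adapt the Lyapunov method for replicator dynamics (Hofbauer & Sigmund, 1998). Since $\phi^*\in\mathcal F$, the steering phase has $a_{t,g}=s_{t,g}(1+\delta_g(s_t))$, where
$$\delta_g(s)=\gamma\langle e(s),\mu_g-\mu_s\rangle,\qquad\mu_s=\mu(M_s),\qquad e(s)=\mu(Q)-\mu_s .$$
Directly from this definition,
$$|\delta_g(s)|\le2\gamma D(s)\le\tfrac14,\qquad\sum_gs_g\delta_g(s)=0,\qquad\sum_g\bar s_g\delta_g(s)=\gamma D(s)^2.\tag{8}$$
Let $\Gamma(s)=\sum_gs_g\delta_g(s)^2$, a continuous function on the simplex.

*Descent.* Fix a steering round and drop the index $t$ from $s$, $Z$ and $\eta_{t,g}$. We have $Z=1+\sum_gs_g\eta_g\delta_g\in[\frac34,\frac54]$ and
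$$v:=\mu_{s_{t+1}}-\mu_s=Z^{-1}\sum_gs_g\eta_g\delta_g(\mu_g-\mu_s).$$
Put $E=\sum_gs_g\eta_g\delta_g^2\ge\eta_t\Gamma(s)$. Then $\langle e(s),v\rangle=E/(\gamma Z)$. Cauchy–Schwarz and $\sum_gs_g\|\mu_g-\mu_s\|^2\le1$ give $\|v\|^2\le E/Z^2$. Therefore
$$D(s_{t+1})^2\le D(s_t)^2-\frac{2E}{\gamma Z}+\frac E{Z^2}\le D(s_t)^2-\eta_t\Gamma(s_t).\tag{9}$$
Since $\sum_gs_g|\delta_g|\le\sqrt{\Gamma(s)}$, we also have
$$|Z_t-1|\le\Lambda\eta_t\sqrt{\Gamma(s_t)},\qquad\|s_{t+1}-s_t\|_1\le3\Lambda\eta_t\sqrt{\Gamma(s_t)}.\tag{10}$$
By (9), $\sum_t\eta_t\Gamma(s_t)<\infty$. Hence the steps tend to zero, and by (2) the sequence $s_t$ has a limit point $z$ with $\Gamma(z)=0$.

*Convergence.* Suppose that $s$ and $s'$ are zeros of $\Gamma$ with the same support. Then $\sum_gs'_g\delta_g(s)=\sum_gs_g\delta_g(s')=0$. Adding these identities gives $\gamma\|\mu_s-\mu_{s'}\|^2=0$, so $s=s'$ by linear independence. Thus $\Gamma$ has finitely many zeros.

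For every small enough $r>0$, it follows that $\Gamma\ge c_r>0$ on the shell $r\le\|s-z\|_1\le2r$. By (10), the steps that start in this shell have total length at most $3\Lambda c_r^{-1/2}\sum_t\eta_t\Gamma(s_t)<\infty$. Once all steps are shorter than $r/2$, each outward crossing of the shell uses at least $r/2$ of this length. So there are finitely many crossings. Since $z$ is a limit point and $r$ is arbitrarily small, $s_t\to z$.

*Identification of the limit.* Suppose $z\neq\bar s$. By (7) and (8), some group has $\delta_g(z)>0$. Since $\Gamma(z)=0$, this group has $z_g=0$. But for all large $t$, (10) gives
$$\frac{s_{t+1,g}}{s_{t,g}}\ge\frac{1+\eta_t\delta_g(s_t)}{1+\Lambda\eta_t\sqrt{\Gamma(s_t)}}>1 .$$
A positive, eventually increasing sequence cannot tend to zero. Hence $z=\bar s$.

*Rate.* Let $\bar s_{\min}=\min_g\bar s_g$. Eventually all $s_{t,g}\ge\bar s_{\min}/2$. At such a state, (8), Cauchy–Schwarz and (7) give
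$$\gamma D^2=\sum_g(\bar s_g-s_g)\delta_g\le\sqrt{2/\bar s_{\min}}\;\frac D\sigma\,\sqrt\Gamma .$$
Thus $\Gamma\ge\frac12\gamma^2\sigma^2\bar s_{\min}D^2$, and (9) gives the stated decay for $D(s_t)$. Finally, $\|\phi_t-\phi^*\|_\infty\le D(s_t)$ by (4). Together with (7), (8) and the integrability of $w$, this bounds each of $\|s_t-\bar s\|$, $\|a_t-\bar s\|$ and $|R_t-U^*|$ by a constant times $D(s_t)$. □

**Proof of Theorem 2.3.** (a) We first show that $s_t\to\bar s$. Let $x_t^-\le1\le x_t^+$ be the smallest and largest of the ratios $s_{t,g}/\bar s_g$. Put $q_t=x_t^-/x_t^+$ and $\epsilon_t=\Lambda\max_g|a_{t,g}/\bar s_g-1|$, so $\epsilon_t\to0$. By (1),
$$(1-\eta_t)x_t^-+\eta_t(1-\epsilon_t)\le\frac{Z_ts_{t+1,g}}{\bar s_g}\le(1-\eta_t)x_t^++\eta_t(1+\epsilon_t).$$
For large $t$, dividing the lower bound by the upper bound gives
$$q_{t+1}\ge(1-\lambda_t)q_t+\lambda_t\frac{1-\epsilon_t}{1+\epsilon_t},\qquad\lambda_t=\frac{\eta_t(1+\epsilon_t)}{(1-\eta_t)x_t^++\eta_t(1+\epsilon_t)}\in[\eta_t\bar s_{\min},1].$$
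Since $\sum_t\lambda_t=\infty$, we get $q_t\to1$, so $s_t\to\bar s$.

It follows that $P_g\phi_t=\bar aa_{t,g}/s_{t,g}\to\bar a$ and $R_t-U(\phi_t)\to0$. Every weak-* cluster point of $(\phi_t)$ therefore lies in $\mathcal F$. Compactness and the weak-* continuity of $U$ give $\limsup_tR_t\le U^*$.

(b) Let $\sum_gv_gP_g=0$ with $v\ne0$. Then $\sum_gv_g=0$, so for small $r>0$ the vector $\bar s+rv$ is another target with census $Q$. A label-free policy produces the same trajectory for both targets.

(c) The policy sees $M_t=Q$ in every round, so its rules do not depend on the decomposition. For a set $B$ with $0<Q(B)<1$, take the groups $Q(\cdot\mid B)$ and $Q(\cdot\mid B^c)$. Since $Q\phi_t=\bar a$ and $\omega(\phi_t)\to0$, we have $Q(1_B\phi_t)\to\bar aQ(B)$. This also holds trivially if $Q(B)\in\{0,1\}$. Approximating $w$ in $L^1(Q)$ by simple functions gives $R_t\to Qw$. □

## B. Proofs for finite pools

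We use the bounded differences inequality (McDiarmid, 1989) in the following form. If a function $F$ of $N$ independent variables changes by at most $d$ when one variable changes, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2Nd^2/8}$. We write $\mathbb E_t$ for expectation given everything before round $t$, including the hidden states.

### B.1. The sampled audit

**Lemma B.1.** *If round $t$ plays a rule $\phi$ determined by earlier rounds, then*
$$\mathbb E_t[a_{t,g}-s_{t,g}]=\kappa_t\,\theta_{t,g}(P_g\phi-M_{\theta_t}\phi),$$
*where $\kappa_t\in[\frac{1-\bar a}2,\frac1{\bar a}]$ does not depend on $g$. The noise $\xi_t=a_t-s_t-\mathbb E_t[a_t-s_t]$ satisfies $\mathbb E_te^{\lambda\xi_{t,g}}\le e^{\lambda^2/(2\bar a^2N)}$.*

*Proof.* Let $q=M_{\theta_t}\phi$. If $q\in\{0,1\}$, both sides of the identity vanish. Otherwise, the probability that a marked applicant belongs to group $g$ exceeds that for an unmarked applicant by
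$$\frac{\theta_{t,g}P_g\phi}{q}-\frac{\theta_{t,g}(1-P_g\phi)}{1-q}=\frac{\theta_{t,g}(P_g\phi-q)}{q(1-q)}.$$
If a fraction $x$ of the pool is marked, the marked fraction of the admitted class exceeds $x$ by $f(x)=\min\{1-x,\,x(1-\bar a)/\bar a\}$. Conditioning on the marks and tie-breakers proves the identity with $\kappa_t=\mathbb E_tf(x)/(q(1-q))$. The bounds on $\kappa_t$ follow from $N\ge2$ and
$$(1-\bar a)x(1-x)\le f(x)\le\frac{x(1-x)}{\bar a},\qquad\mathbb E_t[x(1-x)]=\Big(1-\frac1N\Big)q(1-q).$$
Changing one applicant's group, mark and tie-breaker changes $a_{t,g}-s_{t,g}$ by at most $1/A+1/N\le2/A$. This gives the bound on the noise. □

For an interval $I\subseteq\{1,\dots,T\}$, let $\hat M_I$ be its empirical feature distribution and $\theta_I$ the average of $\theta_t$ over $I$. Let $\mathcal E$ be the event that, for all $I$ and all $\phi\in\Phi$,
$$|\hat M_I\phi-M_{\theta_I}\phi|\le\alpha_{|I|},\qquad\Big\|\sum_{t\in I}\xi_t\Big\|_\infty\le\frac2{\bar a}\sqrt{\frac{|I|L}N}.\tag{11}$$
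For one interval and one rule in $\mathcal H$, the first bound fails with probability at most $2e^{-2L}$ by the Azuma–Hoeffding inequality. It extends to $\Phi$ by convexity. Lemma B.1 and a Chernoff bound give the same failure probability for each coordinate in the second bound. Hence $\Pr(\mathcal E^c)\le2T^2(|\mathcal H|+K)e^{-2L}\le\rho$.

**Lemma B.2.** *On $\mathcal E$, each epoch has fewer than $J=4KL$ failed tests.*

*Proof.* We use the determinant argument familiar from linear bandits (Dani et al., 2008). Suppose that candidates $\phi^1,\dots,\phi^J$ fail in epoch $m$, and write $\alpha=\alpha_m$. Let $I_k,I_k'$ be the two halves of the $k$th failed test, and put
$$v_k=\theta_{I'_k}-\theta_{I_k},\qquad y_k=(P_g\phi^k-\bar a)_g .$$
Then $\|v_k\|_2^2\le2$ and $\|y_k\|_2^2\le K$. The constraints in step 1 and (11) give $|\langle v_i,y_k\rangle|\le4\alpha$ for $i<k$. The failure of the test gives $\langle v_k,y_k\rangle>(6\sqrt J-2)\alpha\ge4\sqrt J\alpha$.

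Let $W_k=\frac{\alpha^2}K\mathrm{Id}+\sum_{i<k}v_iv_i^\top$. Then $y_k^\top W_ky_k\le16J\alpha^2$, so Cauchy–Schwarz gives $v_k^\top W_k^{-1}v_k>1$. Thus $\det W_{k+1}>2\det W_k$. Since $W_{J+1}$ has trace at most $\alpha^2+2J$, the AM–GM inequality yields
$$2^J<(1+2J/\alpha^2)^K\le(3JNT)^K .$$
This says $2^{4L}<12KLNT$, which contradicts $2^L\ge2KNT$ and $2^{3L}\ge6L$. □

**Proof of Theorem 3.1.** We work on $\mathcal E$. All constants depend only on $K,\bar a,b$.

*Utility.* By Lemma B.2, epoch $m$ lasts at most $2m(L+1)J\le16KL^2m$ rounds. A round $t$ in epoch $m$ therefore satisfies
$$m\le t<32KL^2m.\tag{12}$$
By (11), every rule in $\Phi\cap\mathcal F$ is always feasible in step 1. So every candidate has utility at least $U^*_\Phi$. After the first epoch, the baseline is a former candidate, and linearity gives $U(\phi_t)\ge U_\Phi^*$. Linearity also gives $Q\phi_t=\bar a$ in every round.

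*What a passed test certifies.* Let $t^*\le T$ be the largest round such that $\theta_1,\dots,\theta_{t^*}$ have all entries at least $b/2$. The projection in (6) is inactive whenever its output has positive entries, because its input sums to one. Define
$$\epsilon_m=L^{1/2}(\eta^2Nm^3)^{-1/4}.$$
Since $m\le T$ and $\eta^2T\le N$, we have $\alpha_m\le\epsilon_m$ and $2^{-L}\le\epsilon_m$.

Consider a test with halves $I,I'$ that is completed by round $t^*$. Let it have baseline $\psi$, candidate $\phi$ and weight $\beta$. Put $y=(P_g\phi-\bar a)_g$, $y'=(P_g\psi-\bar a)_g$ and $\omega=\omega(\phi)$. Since $Q\phi=\bar a$, we have $\|y\|_\infty\le\omega$. In each round of the test, Lemma B.1 gives
$$\langle\mathbb E_t[a_t-s_t],y\rangle=\kappa_t\big(\beta\operatorname{Var}_{\theta_t}(y)+(1-\beta)\operatorname{Cov}_{\theta_t}(y',y)\big).$$
Here the variance is at least $b\omega^2/4$, and the covariance is at least $-\omega(\psi)\omega/4$. Write $\theta_{I'}-\theta_I=\frac1m\sum_{t\in I}(\theta_{t+m}-\theta_t)$ and bound the noise in each term by (11). This gives
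$$\frac{\langle\theta_{I'}-\theta_I,y\rangle}{\eta m}\ge\frac{(1-\bar a)b}8\beta\omega^2-\frac{(1-\beta)\omega(\psi)\omega}{4\bar a}-\frac{2K}{\bar a}\epsilon_m\omega .$$
If the test passes, (11) bounds the left side above by $14\sqrt{KL}\,\alpha_m/(\eta m)=14\sqrt K\epsilon_m^2$. Multiplying by $\beta\le1$ and solving the resulting quadratic inequality in $\beta\omega$, we obtain
$$\beta\,\omega(\phi)\le C_1\big((1-\beta)\omega(\psi)+\epsilon_m\big).\tag{13}$$

*Parity in every round.* At $\beta=1$ the baseline disappears from (13), so errors do not accumulate across epochs. The baseline of epoch $m$ is either the lottery or satisfies $\omega(\psi)\le C_1\epsilon_{m/2}\le2C_1\epsilon_m$.

Now let $t\le t^*$ belong to a test with weight $\beta$. Either $\beta=2^{-L}\le\epsilon_m$, or the same candidate has already passed at weight $\beta/2$ and (13) applies. In both cases, using (12),
$$\omega(\phi_t)\le\omega(\psi)+\beta\omega(\phi)\le C_2\epsilon_m\le C_3L^2(\eta^2Nt^3)^{-1/4}.\tag{14}$$

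*The pool stays in the interior.* Suppose $t^*<T$. By Lemma B.1, (11) and (14),
$$\Big\|\eta\sum_{t\le t^*}(a_t-s_t)\Big\|_\infty\le\frac\eta{\bar a}\sum_{t\le t^*}\omega(\phi_t)+\frac{2\eta}{\bar a}\sqrt{\frac{TL}N}\le C_4L^2\Big(\frac{\eta^2T}N\Big)^{1/4}.$$
This is at most $b/2$ when $N\ge C\eta^2TL^8$ with $C$ large enough. Then $\theta_{t^*+1}$ also has all entries at least $b/2$, a contradiction. Hence $t^*=T$. □

### B.2. The lower bound

**Proof of Theorem 3.2.** We use Le Cam's two-point method. Let $d=\frac1{10}\min\{1,(\eta^2NT^3)^{-1/4}\}$. In the first instance, both groups are Bernoulli$(\frac12)$. In the second, they are Bernoulli$(\frac{1+d}2)$ and Bernoulli$(\frac{1-d}2)$.

In the first instance, the features are independent fair bits whatever the policy does. In the second, put $z_t=\theta_{t,1}-\frac12$. Given the past, the features in round $t$ are independent Bernoulli$(q_t)$ variables with $q_t=\frac12+dz_t\in[\frac14,\frac34]$.

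Condition further on these features and on the policy's random seed. The admissions are then fixed, and the labels are independent. The posterior probabilities of group 1 at the two feature values differ by
$$\frac{\theta_{t,1}\theta_{t,2}\,d}{q_t(1-q_t)}\le\frac{4d}3 .$$
Moreover, $a_{t,1}-s_{t,1}=\frac1N\sum_i\pm1\{i\text{ is in group }1\}$, with half of the signs positive. Its conditional mean is therefore at most $d$ in absolute value, and its conditional variance is at most $1/N$. Projection does not increase $|z_t|$, so
$$\|z_{t+1}\|_{L^2}^2\le(\|z_t\|_{L^2}+\eta d)^2+\eta^2/N .$$
Since $z_1=0$, induction gives $\|z_t\|_{L^2}\le\eta dt+\eta\sqrt{t/N}$.

Now compare the laws of the seed and all observed features. Given the observed past, a round of the second instance is a mixture over $z_t$ of product distributions. We use the chain rule, convexity of relative entropy, and $\mathrm{KL}(\mathrm{Bern}(\frac12+x)\,\|\,\mathrm{Bern}(\frac12))\le4x^2$. The relative entropy of the second law with respect to the first is at most
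$$4Nd^2\sum_{t\le T}\mathbb Ez_t^2\le8\eta^2NT^3d^4+8\eta^2T^2d^2\le\frac8{10^4}+\frac8{100}\sqrt{\frac{\eta^2T}N}<\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $\frac14$.

We have $U(\hat\phi)=\hat\phi(1)$, and $U^*=1$ in the first instance. So $\hat\phi(1)\ge\frac34$ has probability at least $\frac34$ there, and at least $\frac12$ in the second instance. Since $\hat\phi(0)=1-\hat\phi(1)$, this event gives $\omega(\hat\phi)=d(2\hat\phi(1)-1)\ge d/2$ in the second instance. □

### B.3. Sampled steering

**Proof of Theorem 3.3.** Constants, including those in $O(\cdot)$, depend only on $K,\bar a,b,\bar s,\sigma$. Let $\zeta_0=\sqrt{\log(2T'/\rho)/N}$.

*One round.* Fix a round with state $\theta$. Let $\phi^\circ=S[\hat\phi,M_\theta]$, which is determined by the past. Generate the marks from independent uniform variables $Y_i$ on $[0,1]$, and let $B_i^\circ=1\{Y_i\le\phi^\circ(X_i)\}$. Write $G_i$ for the group of applicant $i$. With probability at least $1-\rho$, the following hold in all $T'$ rounds.

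- We have $\|\mu(\hat M_n)-\mu(M_\theta)\|=O(\zeta_0)$. This follows from bounded differences, since the expectation is at most $N^{-1/2}$. As (4) is Lipschitz in $\mu(M)$, the played rule is uniformly within $C_0\zeta_0$ of $\phi^\circ$ for a constant $C_0$.
- By Hoeffding's inequality, only $O(N\zeta_0)$ applicants have $|Y_i-\phi^\circ(X_i)|\le C_0\zeta_0$.
- By the same inequality, the sample means of $1\{G_i=g\}$, $B_i^\circ1\{G_i=g\}$ and $B_i^\circ w(X_i)$ are within $O(\zeta_0)$ of their conditional expectations.

Since $|P_g\hat\phi-\bar a|\le\varepsilon$, we have $P_g\phi^\circ=\bar a(1+\delta_g(\theta))+O(\varepsilon)$, with $\delta_g$ as in Appendix A. The number of marked applicants is thus $A+O(N\zeta)$. So the admitted set differs from $\{i:B^\circ_i=1\}$ in $O(N\zeta)$ applicants. Consequently
$$s_{n,g}=\theta_g+O(\zeta),\qquad a_{n,g}=\theta_g(1+\delta_g(\theta))+O(\zeta),\qquad R_n=U(\hat\phi)+O(\|\theta-\bar s\|+\zeta).\tag{15}$$
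In particular, $a_{n,g}-s_{n,g}=\theta_g\delta_g(\theta)+r_g$, where $\sum_gr_g=0$ and $\|r\|=O(\zeta)$.

*Stability.* Let $V(\theta)=\sum_g\bar s_g\log(\bar s_g/\theta_g)$ and $\mathcal K=\{\theta:V(\theta)\le\log(2/b)\}$. This set contains the starting state and is a compact subset of the open simplex. On it, $V(\theta)$, $\|\theta-\bar s\|^2$ and $D(\theta)^2$ agree up to constant factors.

For $\theta\in\mathcal K$, put $u_g=\delta_g(\theta)+r_g/\theta_g$. For small $\zeta$, (8) gives $|u_g|\le\frac12$. The projection is then inactive, and the next state is $\theta'_g=\theta_g(1+\eta u_g)$. By (8), $\sum_gr_g=0$ and $\gamma\le\frac1{16}$,
$$\sum_g\bar s_gu_g=\gamma D^2+\sum_g\frac{(\bar s_g-\theta_g)r_g}{\theta_g}\ge\gamma D^2-O(\zeta D),\qquad\sum_g\bar s_gu_g^2\le\frac\gamma2D^2+O(\zeta^2).$$
Using $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, and $\eta\le1$, we obtain
$$V(\theta')\le V(\theta)-\frac{\eta\gamma}4D^2+O(\eta\zeta^2)\le(1-c_1\eta)V(\theta)+C_5\eta\zeta^2$$
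for some $c_1\in(0,1]$. If $C_5\zeta^2\le c_1\log(2/b)$, the state remains in $\mathcal K$. Iterating gives $V(\theta_n)=O(e^{-c_1\eta n}+\zeta^2)$, and (15) completes the proof. □
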